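# Optimal cross-validation in density estimation with corrupted observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observations should cross-validation leave out when an adversary may have replaced $k=o(n)$ of the $n$ data points? We answer this question for leave-$p$-out (Lpo) selection of projection density estimators under quadratic loss.

For a class of nested collections that includes dyadic histograms and trigonometric polynomials, we prove an oracle inequality with an explicit leading constant, uniformly over $L^2$ balls. For dyadic histograms, this constant is minimized at the training size $n-p\sim n/(1+4k^2/n)$, and its limiting value is then at most $3+2\sqrt2$. No selection rule satisfies a high-probability oracle inequality with a smaller constant.

For the non-nested collection of all regular histograms and densities bounded by 2, the optimal training size has order $n\wedge(n/k)^{3/2}$. The resulting worst-case oracle ratio is optimal among all estimators up to a numerical factor, and it diverges when $k\gg n^{1/3}$. Finally, we give a necessary and sufficient condition on $p$ for identification among dyadic histograms. The optimal $p$ depends on $k$, and we show for dyadic histograms that this dependence cannot be avoided.

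**AMS subject classifications:** Primary 62G09; secondary 62G07, 62G35.

**Keywords and phrases:** Cross-validation, leave-$p$-out, model selection, density estimation, adversarial contamination, oracle inequality, projection estimators.

## 1. Introduction

### 1.1. Model selection

Given estimators $\{\hat s_m\}_{m\in\mathcal M_n}$ of a density $s$, a selection rule is usually judged by an oracle inequality, which compares its loss with that of the best candidate. For independent observations and quadratic loss, such inequalities are available with leading constant close to 1 (Birgé and Massart, 1997; Lerasle, 2012). Birgé (2014) explains why general results of this kind are harder to obtain for the $L^2$ loss than for the Hellinger loss.

With outliers, the $L^2$ theory has concentrated on rates. In the contamination model of Huber (1964), Uppal, Singh and Póczos (2020) obtain minimax rates over Besov balls up to logarithmic factors. Liu and Gao (2019), for pointwise loss, and Zhang and Ren (2023), for integrated losses, build Lepski-type procedures that adapt either to the smoothness or to the contamination level. They also show that adapting to both is impossible. Lerasle and Oliveira (2011) base selection on robust empirical means.

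For selection in total variation, the best oracle constant is known to be 3 (Devroye and Lugosi, 2001; Bousquet, Kane and Moran, 2019). We know of no exact constant for quadratic loss with corrupted data.

### 1.2. Cross-validation

Least-squares cross-validation (CV) goes back to Rudemo (1982) and Bowman (1984). Extending Celisse and Robin (2008), Celisse (2014) computed the Lpo criterion of projection estimators in closed form and studied how the best $p$ depends on the goal. Leave-one-out (Loo) is favoured for risk estimation, and $p=o(n)$ gives efficient model selection. Identification of a true model calls for $p/n\to1$, as in Shao (1993). Arlot and Lerasle (2016) obtain further oracle inequalities by viewing Lpo as a penalized criterion.

Least-squares CV is known to degenerate when the sample has too many ties (Silverman, 1986). Since increasing $p$ strengthens the implicit penalty, one may ask whether the choice of $p$ alone can protect CV against arbitrary outliers, and whether another procedure could do better. To our knowledge, these questions have not been studied.

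### 1.3. Main contributions

We compare Lpo with the best fixed model under the worst corruption of $k$ observations.

- For nested collections satisfying two regularity assumptions, Theorem 3.1 gives an oracle inequality with an explicit constant $C(p,k)$. The density only needs to be square integrable. Corollary 3.1 minimizes the constant over $p$.
- For dyadic histograms and inequalities in probability, Theorem 3.2 shows that this constant is exact when $k/n$ is small and $n-p$ is large. Moreover, every selection rule is matched in the worst case by one deterministic $p$, simultaneously at all such levels $k$ where the rule has a bounded constant.
- For all regular histograms and densities bounded by 2, Theorem 3.3 gives the order of the best oracle ratio achievable by any estimator. Lpo achieves it, with a different $p$ from the nested case.
- Theorem 3.4 characterizes identification among dyadic histograms. When $\sqrt n\ll k\ll n$, a single $p$ is both consistent and optimal for estimation.

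Section 2 sets up the problem and Section 3 contains the results. The more technical proofs are in Appendix A.

## 2. Cross-validation and corrupted samples

### 2.1. Statistical framework

#### 2.1.1. Notation

Let $X=(X_1,\dots,X_n)$ be i.i.d. with law $P$ and density $s\in L^2([0,1])$. The statistician observes a vector $Y$ in
$$\mathcal Y_k=\{Y\in[0,1]^n:\ \mathrm{Card}\{i:Y_i\ne X_i\}\le k\}.$$
The modified indices and the new values may depend on $X$ and $s$.

Let $P_n$ and $Q_n$ be the empirical measures of $X$ and $Y$, and let $\nu_n=P_n-P$. The $L^2$ norm is written $\|\cdot\|$. Outer expectations are used for suprema over $\mathcal Y_k$ when needed. The notation $x\lesssim y$ means $x\le Ky$ for a constant $K$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

#### 2.1.2. Projection estimators

Let $(S_m)_{m\ge0}$ be a fixed sequence of linear spaces with dimensions $1=D_0<D_1<\cdots$, and let $\mathcal M_n=\{m:D_m\le n\}$. For an orthonormal basis $(\varphi_\lambda)$ of $S_m$, put $K_m(x,y)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(y)$. Let $s_m$ be the projection of $s$ onto $S_m$, and let $b_m=\|s-s_m\|^2$. The projection estimator is
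$$\hat s_m=\int K_m(x,\cdot)\,dQ_n(x)=s_m+\xi_m+\zeta_m,$$
where
$$\xi_m=\int K_m(x,\cdot)\,d\nu_n(x),\qquad \zeta_m=\int K_m(x,\cdot)\,d(Q_n-P_n)(x).$$
Two assumptions are in force throughout.

*Constant diagonal:*
$$K_m(x,x)=D_m\quad\text{for all }x\text{ and }m.\tag{Diag}$$

*Control of the sup-norm:* there are $A>0$ and sets $\mathcal T_m\subset[0,1]$ such that
$$\mathrm{Card}(\mathcal T_m)\le AD_m,\qquad \|t\|_\infty\le2\max_{\mathcal T_m}|t|\quad\text{for all }t\in S_m.\tag{Net}$$

The effect of moving one observation is measured by
$$\Delta_m=\sup_{x,y}\|K_m(x,\cdot)-K_m(y,\cdot)\|^2,\qquad \delta=\limsup_{m\to\infty}\Delta_m/D_m.$$
Averaging over $x,y$ gives $\delta\ge2$, and the triangle inequality gives $\delta\le4$. We use three examples.

- *Dyadic histograms.* Here $S_m$ consists of the step functions on $D_m=2^m$ equal intervals, and $\delta=2$.
- *Regular histograms.* Every number of equal intervals is allowed, and again $\delta=2$.
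- *Trigonometric polynomials.* Here $D_m=2m+1$, (Net) holds with $4D_m$ equispaced points, and $\delta=2(1-\min_u\sin(u)/u)\approx2.43$.

### 2.2. Leave-$p$-out cross-validation

The Lpo criterion $\hat R_p(m)$ is an average over all splits of $Y$ into $n-p$ training points and $p$ test points. For each split, the contrast $\|t\|^2-2t(x)$ of the trained estimator $t$ is averaged over the test points. Celisse (2014, Proposition 2.1) proves the algebraic identity
$$\hat R_p(m)=\frac1{n(n-p)}\Big[\sum_iK_m(Y_i,Y_i)-\frac{n-p+1}{n-1}\sum_{i\ne j}K_m(Y_i,Y_j)\Big].$$
Under (Diag), the two sums equal $nD_m$ and $n^2\|\hat s_m\|^2-nD_m$. Hence the selected model $\hat m(p)$, defined as any minimizer of $\hat R_p$ over $\mathcal M_n$, minimizes
$$\mathrm{crit}(m)=-n\|\hat s_m\|^2+(1+a)D_m,\qquad a=a_p=\frac{n-1}{n-p+1}.\tag{1}$$
The sequence $a_p$ is increasing, with $a_1=1-1/n$ and $a_2=1$. The corruption level will enter through
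$$c=\delta k^2/n,\qquad w=1+c.$$

## 3. Optimal cross-validation for model selection

### 3.1. Optimal cross-validation for Estimation

#### 3.1.1. Estimation point of view

The following lemma, proved in Appendix A.1, describes the loss of each estimator. Write $z_m=\sqrt n\|\zeta_m\|$.

**Lemma 3.1.** *Let $\eta\in(0,1)$ and $\|s\|\le L$. There is a random variable $\rho=\rho(X)\ge1$, whose mean is bounded in terms of $\eta$, $L$ and $(S_m)$ only, with the following property. Put $E_m=w(\eta D_m+\rho)$. For all $k$, all $Y\in\mathcal Y_k$ and all $m\in\mathcal M_n$,*
$$z_m^2\le cD_m+E_m,\qquad \big|n\|\hat s_m-s_m\|^2-D_m-z_m^2\big|\le3E_m,\tag{2}$$
*and, whenever $S_l\subset S_m$,*
$$2n|\nu_n(s_m-s_l)|\le\eta n\|s_m-s_l\|^2+E_m.\tag{3}$$

For a histogram in which some cell contains $k$ observations, moving them to another cell gives $z_m^2=cD_m$. When $D_m$ is large, the worst loss of $\hat s_m$ is then $b_m+wD_m/n$ to first order. We therefore take as oracle risk
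$$R_k^*(s)=\min_{m\in\mathcal M_n}\Big\{b_m+\Big(\frac1n+\delta\frac{k^2}{n^2}\Big)D_m\Big\}.$$
Worst-case benchmarks of this type are standard for inverse problems with bounded deterministic noise (Raus and Hämarik, 2007).

#### 3.1.2. Main oracle inequality

*Nested collection:*
$$S_0\subset S_1\subset S_2\subset\cdots.\tag{Nest}$$
This holds for dyadic histograms and trigonometric polynomials. Define the underfitting and overfitting constants
$$C_{\rm un}=\frac{(\sqrt a+\sqrt c)^2}{1+c},\qquad C_{\rm ov}=\frac{1+c}{(\sqrt a-\sqrt c)_+^2},\qquad C(p,k)=C_{\rm un}\vee C_{\rm ov}.$$
Their product is at least 1, so $C(p,k)\ge1$. The first increases with $a$ and the second is nonincreasing. They are equal when $a=1+2c$, with common value
$$C^*=\frac{(\sqrt{1+2c}+\sqrt c)^2}{1+c}\in[1,\,3+2\sqrt2).\tag{4}$$

**Theorem 3.1 (Oracle inequality).** *Assume (Diag), (Net) and (Nest). For all $\eta>0$, $L\ge1$ and $M\ge6$, there is $r<\infty$ with the following property. For every $n\ge2$ and every density with $\|s\|\le L$, there is a random variable $\bar\rho\ge0$ with $\mathbb E\bar\rho\le r$ such that*
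$$\sup_{Y\in\mathcal Y_k}\|s-\hat s_{\hat m(p)}\|^2\le(1+\eta)\,C(p,k)\Big\{R^*_k(s)+\bar\rho\,\frac wn\Big\}$$
*simultaneously for all $(p,k)$ with $C_{\rm ov}\le M$.*

The remainder has the order of the error of a one-dimensional model. One may take expectations, or replace $\bar\rho$ by $r/\beta$ with probability at least $1-\beta$. For $k=0$ and large $n-p$, one recovers the leading constant $1/(1-p/n)$ of Celisse (2014).

*Proof of Theorem 3.1.* Apply Lemma 3.1 with a small $\eta$, to be adjusted at the end. For $l\le m$, put
$$\theta=\sqrt n\|s_m-s_l\|,\qquad z=\sqrt{z_m^2-z_l^2},\qquad G=\sqrt n\|s_m-s_l+\zeta_m-\zeta_l\|.$$
By (Nest), $z=\sqrt n\|\zeta_m-\zeta_l\|$, so $|G-\theta|\le z$. Also,
$$\begin{aligned}n\|\hat s_m\|^2-n\|\hat s_l\|^2={}&\theta^2+2n\langle s_m-s_l,\zeta_m-\zeta_l\rangle+2n\nu_n(s_m-s_l)\\&+n\|\hat s_m-s_m\|^2-n\|\hat s_l-s_l\|^2.\end{aligned}$$
Hence (2) and (3) give
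$$\big|\mathrm{crit}(l)-\mathrm{crit}(m)-G^2+a(D_m-D_l)\big|\le\eta\theta^2+7E_m.\tag{5}$$
Let $m^*$ attain $R_k^*(s)$. Set $C=C(p,k)$ and $H=nR_k^*(s)+w\rho/\eta$, so that $E_{m^*}\le\eta H$.

*Underfitting.* Suppose $l=\hat m(p)\le m=m^*$. By (5),
$$(1-\sqrt\eta)\theta\le z+\sqrt{a(D_m-D_l)}+\sqrt{7E_m}.$$
The triangle inequality in $\mathbb R^3$ yields
$$\begin{aligned}(1-\sqrt\eta)\sqrt{\theta^2+D_l+z_l^2}&\le z_m+\sqrt{a(D_m-D_l)+D_l}+\sqrt{7E_m}\\&\le(\sqrt a+\sqrt c)\sqrt{D_m}+5\sqrt{E_m}.\end{aligned}$$
The second line uses (2) and $(1-a)D_l\le1\le E_m$. Now $(\sqrt a+\sqrt c)^2\le Cw$, and (2) gives
$$n\|s-\hat s_l\|^2\le nb_m+\theta^2+D_l+z_l^2+3E_m.$$
Therefore
$$\sqrt n\|s-\hat s_l\|\le\frac{\sqrt{C(nb_m+wD_m)}+7\sqrt{E_m}}{1-\sqrt\eta}\le\frac{1+7\sqrt\eta}{1-\sqrt\eta}\sqrt{CH}.$$

*Overfitting.* Suppose $l=m^*<m=\hat m(p)$. Put $a'=a\wedge(1+2c)$ and $g=\sqrt{a'}-\sqrt c>0$. By (4) and monotonicity, $w/g^2\le C\wedge M$. From (5) and (2),
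$$\sqrt{a'(D_m-D_l)}\le x+\sqrt{cD_m},\qquad x=(1+\sqrt\eta)\theta+4\sqrt{E_m}.$$
Since $g+\sqrt c=\sqrt{a'}$, the Cauchy–Schwarz inequality gives
$$a'(D_m-D_l)\le\sqrt{a'}\,\big(x^2/g+\sqrt c\,D_m\big).$$
Rearranging, and using $g\sqrt{a'}\le a'-c\le w$, we obtain
$$g^2D_m\le x^2+wD_l.$$
Multiply by $w/g^2$, take square roots, and use $\sqrt{E_m}\le\sqrt{\eta wD_m}+\sqrt{\eta H}$. This gives
$$(1-4\sqrt{\eta M})\sqrt{wD_m}\le\sqrt C\Big[(1+\sqrt\eta)\sqrt{\theta^2+wD_l}+4\sqrt{\eta H}\Big].$$
Since $nb_m+\theta^2+wD_l=nR_k^*(s)$, it follows that
$$(1-4\sqrt{\eta M})\sqrt{nb_m+wD_m}\le(1+5\sqrt\eta)\sqrt{CH}.$$
Finally, (2) gives $n\|s-\hat s_m\|^2\le(1+4\eta)(nb_m+wD_m)+4\eta H$.

In both cases, $n$ times the loss is at most $CH$ times a factor that depends only on $(\eta,M)$ and tends to 1 as $\eta\to0$. Take $\eta$ small enough and $\bar\rho=\rho/\eta$. ∎

**Corollary 3.1 (Optimal $p$).** *Let $k=o(n)$, and let $p^*$ be the smallest $p$ with $a_p\ge1+2c$. Then*
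$$n-p^*\sim\frac{n}{1+2\delta k^2/n},\qquad C(p^*,k)\sim C^*.$$
*A sequence $p$ satisfies $C(p,k)\sim C^*$ if and only if $n-p\sim n-p^*$. For Loo, $C(1,k)=\infty$ as soon as $\delta k^2\ge n-1$.*

*Proof of Corollary 3.1.* Since $1+2c=o(n)$, we have $n-p^*\to\infty$ and $a_{p^*}\sim1+2c$. The formulas for $C_{\rm un}$ and $C_{\rm ov}$, together with $c\le(1+2c)/2$, show that $C(p,k)\sim C^*$ exactly when $a_p\sim1+2c$. The last condition in the statement reads $a_1\le c$. ∎

For dyadic histograms with $n=10^4$ and $k=100$, the formula prescribes training on 20% of the sample, and $C^*\approx4.44$.

The constant is finite exactly when the penalty in (1) exceeds $wD_m$, and it is smallest for the penalty $2wD_m$. Thus the rule "the optimal penalty is twice the minimal one", found by Birgé and Massart (2007) for Gaussian noise, remains valid at every corruption level.

#### 3.1.3. Optimality among all selection rules

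Corollary 3.1 minimizes an upper bound. We now prove a matching lower bound. A *selection rule* is any measurable, possibly randomized, map $\tilde m:[0,1]^n\to\mathcal M_n$. This covers $V$-fold CV, Lepski-type rules and Lpo with a data-driven $p$. Write $C_M(p,k)=C_{\rm un}\vee(C_{\rm ov}\wedge M)$.

**Theorem 3.2 (Lpo matches every rule).** *Consider dyadic histograms. For all $\eta\in(0,1/2)$, $M\ge6$ and $r\ge0$, there are $n_0$ and $\varepsilon_0>0$ such that the following holds for $n\ge n_0$.*

*For every selection rule $\tilde m$ there is $p\in\{1,\dots,n-1\}$ such that, for every $k\le\varepsilon_0n$, some density $s$ with values in $[1/2,3/2]$ and some random $Y\in\mathcal Y_k$ satisfy*
$$\mathbb P\Big[\|s-\hat s_{\tilde m}\|^2\ge(1-\eta)\,C_M(p,k)\Big\{R_k^*(s)+r\frac wn\Big\}\Big]\ge\frac12-\eta.$$
*If $\tilde m=\hat m(q)$ with $n-q\ge n_0$, one may take $p=q$.*

Since $C_M(p,k)\ge C^*$, no rule satisfies a high-probability oracle inequality with a constant below $C^*$ and a remainder of order $w/n$.

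The value of $p$ in the theorem does not depend on $k$, and this rules out adaptation to $k$. A rule with a bounded constant at level $k$ must have $a_p>c$. Its constant on clean data is then, to first order, at least $C_M(p,0)\ge a_p>2k^2/n$.

*Proof of Theorem 3.2.* We work with a small $\eta$ and rename it at the end. We first fix $D=2^J\ge(1+r)/\eta^2$, large in terms of $\eta$. We then choose $n_0$ large and $\varepsilon_0$ small. Put
$$\psi=\sqrt{D/2}\,\big(\mathbf 1_{[0,1/D)}-\mathbf 1_{[1/D,2/D)}\big),\qquad s^t=1+t\sqrt{D/n}\,\psi,\qquad 0\le t\le T:=\frac{\sqrt{n/2}}{D}.$$
These densities take values in $[1/2,3/2]$ and belong to $S_J$. Their projection onto $S_{J-1}$ is 1, and $n\|s^t-1\|^2=t^2D$. We may assume $2\sqrt{1+2c}\le T/2$ for all $k\le\varepsilon_0n$.

Let $\pi(t)$ be the probability that $\tilde m\ge J$ on an i.i.d. sample from $s^t$. It is a continuous function of $t$.

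*Step 1: choice of $p$.* We find $p$ such that:

(i) $\pi(t)\ge1/2$ whenever $(1+\eta)\sqrt a\le t\le T/2$;

(ii) if $a>1$, then $\pi(\tau)\le1/2$ for some $\tau\in[(1-\eta)\sqrt a,\,T/2]$.

Let $\tau$ be the largest $t\in[1,T/2]$ with $\pi(t)\le1/2$, or $\tau=1$ if there is none. Let $p$ be the smallest index with $a_p\ge\tau^2$. Then (i) holds. Since $a_{p-1}<\tau^2\le n/(8D^2)$, we have $n-p+2>4D^2$, so $\tau^2>a_{p-1}\ge(1-\eta)a_p$. As $a_p>1$ forces $\tau>1$, (ii) holds too.

Suppose instead that $\tilde m=\hat m(q)$. We check (i) and (ii) for $p=q$. Here $1/2\le a\le T^2/4$. Apply (5) under $s^t$, with $k=0$ and $\eta/20$ in place of $\eta$. For large $D$, the event $\{1+14\rho<\eta D/4\}$ has probability at least $1/2$. On this event:

- if $t\ge(1+\eta)\sqrt a$, then $\mathrm{crit}(J)<\mathrm{crit}(l)$ for all $l<J$;
- if $t=(1-\eta)\sqrt a$, then $\mathrm{crit}(0)<\mathrm{crit}(m)$ for all $m\ge J$.

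This gives (i) and (ii).

*Step 2: the adversary.* Set $\gamma=(1-\eta)\sqrt c$ if $k\ge\eta^{-3}$, and $\gamma=0$ otherwise. For $n\ge2\eta^{-8}$,
$$\sqrt c-\eta\sqrt w\le\gamma\le\sqrt c.\tag{6}$$
If $|t-t'|=\gamma$, the total variation distance between $s^t$ and $s^{t'}$ is $\gamma/\sqrt{2n}\le(1-\eta)k/n$.

Couple a sample $X$ from $s^{t'}$ with a sample $X'$ from $s^t$, maximally and independently in each coordinate. By Chebyshev's inequality, $X'\in\mathcal Y_k$ with probability at least $1-\eta$. Let $Y=X'$ on this event and $Y=X$ otherwise. The true density is $s=s^{t'}$.

*Step 3: the case $a>1+2c$.* Here $C_M=C_{\rm un}$. Take $t=\tau$ and $t'=\tau+\gamma\le T$. With probability at least $1/2-\eta$ we have $\tilde m<J$. Then (6) and $w\le a$ give
$$n\|s-\hat s_{\tilde m}\|^2\ge t'^2D\ge(1-2\eta)^2(\sqrt a+\sqrt c)^2D.$$
Using model $J$ in the oracle risk gives $nR_k^*(s)+rw\le(1+\eta^2)wD$. This proves the required bound.

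*Step 4: the case $a\le1+2c$.* Here $C_M=C_{\rm ov}\wedge M$. Take $t=\max\{(1+\eta)\sqrt a,\gamma\}\le T/2$ and $t'=t-\gamma$. By (6) and $a\le2w$, we have $t'\le\sqrt w\,(C_{\rm ov}^{-1/2}+3\eta)$. Using model 0 in the oracle risk,
$$nR_k^*(s)+rw\le t'^2D+(1+r)w\le wD\,(C_{\rm ov}^{-1/2}+4\eta)^2.\tag{7}$$
For the estimator $\hat s_J$ built from $X'$,
$$n\|\hat s_J-s\|^2=n\|\hat s_J-s^t\|^2+\gamma^2D+2\gamma\sqrt D\,V,$$
where $V=\sqrt n\langle\hat s_J-s^t,\psi\rangle$ satisfies $\mathbb EV^2\le3/2$. By (2) with $k=0$, the right-hand side is at least
$$(1-3\eta)(1+\gamma^2)D-3\rho-V^2/\eta.$$
For large $D$, this is at least $(1-4\eta)(1+\gamma^2)D$ with probability at least $1-\eta$. Moreover, (6) gives $1+\gamma^2\ge(1-\eta)^2w$.

On $\{\tilde m\ge J\}$, projecting onto $S_J$ shows that $\|s-\hat s_{\tilde m}\|\ge\|s-\hat s_J\|$. By (i), with probability at least $1/2-2\eta$,
$$n\|s-\hat s_{\tilde m}\|^2\ge(1-6\eta)wD.$$
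The ratio of this bound to (7) is at least $(1-6\eta)(1+4\eta\sqrt M)^{-2}\,C_M$. ∎

#### 3.1.4. Adaptivity in the minimax sense

Let $\mathcal W(\alpha,L)$ be the set of densities whose Fourier coefficients $(\beta_j)$ satisfy $\sum_{j\ne0}|j|^{2\alpha}|\beta_j|^2\le L^2$.

**Corollary 3.2.** *Consider trigonometric polynomials and $k=o(n)$. For all $\alpha,L>0$ and large $n$,*
$$\sup_{s\in\mathcal W(\alpha,L)}\mathbb E\sup_{Y\in\mathcal Y_k}\|s-\hat s_{\hat m(p^*)}\|^2\lesssim\Big(\frac1n+\frac{k^2}{n^2}\Big)^{\frac{2\alpha}{2\alpha+1}},$$
*with a constant depending on $(\alpha,L)$. No estimator achieves a smaller order.*

This rate already appears under Huber contamination (Uppal et al., 2020; Zhang and Ren, 2023). The corollary shows that ordinary CV attains it against an adversary, with no logarithmic loss and no knowledge of $\alpha$.

*Proof of Corollary 3.2.* For the upper bound, use Theorem 3.1 with $b_m\le L^2(m+1)^{-2\alpha}$ and $D_m\asymp(n/w)^{1/(2\alpha+1)}$.

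For $k\le\sqrt n$, the lower bound is the classical rate $n^{-2\alpha/(2\alpha+1)}$ for clean samples. It follows from Assouad's lemma with bumps of width $n^{-1/(2\alpha+1)}$.

For $k>\sqrt n$, let $u=k/(2n)$, and let $F_N$ be the Fejér kernel of order $N=\lfloor(L^2/2u^2)^{1/(2\alpha+1)}\rfloor$. The densities $1$ and $1+u(F_N-1)$ belong to $\mathcal W(\alpha,L)$. Their total variation distance is at most $u$, and their squared $L^2$ distance has order $u^2N$. Lemma A.1 concludes. ∎

#### 3.1.5. The collection of all regular histograms

The simulations of Celisse (2014) use regular histograms with consecutive numbers of bins. This collection is not nested, and the answer changes. For an estimator $\tilde s$, define
$$\mathcal C_k(\tilde s)=\sup_{s\le2}\frac{\mathbb E\sup_{Y\in\mathcal Y_k}\|s-\tilde s(Y)\|^2}{R_k^*(s)},$$
where the outer supremum is over densities bounded by 2.

**Theorem 3.3 (Regular histograms).** *Consider the regular histograms with $1,\dots,n$ bins. Let $n\ge64$ and $k\le n/64$, and put $a^\circ=1+\sqrt{k^3/n}$. The following bounds hold with numerical constants.*

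1. *Every estimator satisfies $\mathcal C_k(\tilde s)\gtrsim a^\circ/w$.*
2. *For every $p$,*
$$\mathcal C_k(\hat s_{\hat m(p)})\gtrsim\frac1w\Big(a+\min\Big\{k,\frac{k^3}{an}\Big\}\Big).$$
3. *If $a\ge4c$, then*
$$\mathcal C_k(\hat s_{\hat m(p)})\lesssim\frac1w\Big(a+\frac{k^3}{an}\Big).$$

*Consequently, for $k=o(n)$, Lpo attains the optimal order*
$$\inf_{\tilde s}\mathcal C_k(\tilde s)\asymp\frac{1+\sqrt{k^3/n}}{1+k^2/n}$$
*if and only if $n-p\asymp n\wedge(n/k)^{3/2}$.*

The proof is in Appendix A.3. For $k=o(n)$, the best ratio is bounded exactly when $k=O(n^{1/3})$. At $k\asymp\sqrt n$ it has order $n^{1/4}$, whereas it stays bounded for nested collections. The reason is that the grids with $D$ and $D'$ bins can have points only $1/(DD')$ apart, and the adversary can place its observations between them.

### 3.2. Optimal cross-validation for Identification

#### 3.2.1. Identification point of view

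Assume (Nest). For a fixed density $s\in\bigcup_mS_m$, let $\bar m$ be the smallest index with $s\in S_{\bar m}$. A sequence $p=p_n$ is called *consistent at level* $k=k_n$ if, for every such $s$,
$$\mathbb P\big[\hat m(p)=\bar m\ \text{ for all }Y\in\mathcal Y_k\big]\longrightarrow1.$$

#### 3.2.2. Main model consistency result

**Theorem 3.4 (Model consistency).** *Assume (Diag), (Net), (Nest) and $k=o(n)$. The sequence $p$ is consistent at level $k$ if*
$$n-p\to\infty\qquad\text{and}\qquad\sqrt{a_p}-\frac{2k}{\sqrt n}\to+\infty.\tag{8}$$
*For dyadic histograms, both conditions are also necessary.*

*Proof of Theorem 3.4.* Assume (8). For each of the finitely many $m<\bar m$, the quantity $[\mathrm{crit}(m)-\mathrm{crit}(\bar m)]/n$ converges in probability to $b_m>0$, uniformly over $\mathcal Y_k$.

For $m>\bar m$, we have $\|K_m(x,\cdot)-K_{\bar m}(x,\cdot)\|^2=D_m-D_{\bar m}$, so
$$\sqrt n\|\zeta_m-\zeta_{\bar m}\|\le\frac{2k}{\sqrt n}\sqrt{D_m-D_{\bar m}}.$$
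By (2) with $k=0$,
$$n\|\xi_m-\xi_{\bar m}\|^2\le7\rho D_m\le7\rho(D_{\bar m}+1)(D_m-D_{\bar m}).$$
With probability tending to 1, it follows that $n\|\hat s_m-\hat s_{\bar m}\|^2<a(D_m-D_{\bar m})$ for all $m>\bar m$ and all $Y\in\mathcal Y_k$. This implies $\mathrm{crit}(m)>\mathrm{crit}(\bar m)$.

For necessity, let $\psi_1=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1]}$. Then
$$\mathrm{crit}(0)-\mathrm{crit}(1)=n(Q_n\psi_1)^2-(1+a).$$
If $n-p$ is bounded along a subsequence, then $(1+a)/n$ is bounded below along it. Model 0 then beats model 1 on clean samples from $1+h\psi_1$, for small fixed $h>0$, with probability tending to 1.

If the second condition fails, take $s=1$ and move $k$ observations from the right half to the left half. This is possible with probability tending to 1, and gives $\sqrt nQ_n\psi_1=\sqrt nP_n\psi_1+2k/\sqrt n$. By the central limit theorem, model 1 beats model 0 with probability bounded below along a subsequence. ∎

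**Corollary 3.3.** *Consider dyadic histograms and $k=o(n)$. There is a sequence $p$ that is consistent at level $k$ and satisfies $C(p,k)\sim C^*$ if and only if $k/\sqrt n\to\infty$.*

*Proof of Corollary 3.3.* Optimality means $a_p\sim1+4k^2/n$. This is incompatible with (8) along any subsequence where $k/\sqrt n$ is bounded. If $k/\sqrt n\to\infty$, take the smallest $p$ with $\sqrt{a_p}\ge2k/\sqrt n+(k/\sqrt n)^{1/2}$. ∎

## 4. Discussion

In the settings above, the size of the test set is enough to make CV optimally robust, with no change to the contrast. For nested collections the optimal training fraction is asymptotically $1/(1+2\delta k^2/n)$. Once $2\delta k^2>n$, this is smaller than the training fraction of any $V$-fold scheme, and the closed-form expression makes such values of $p$ as cheap to use as Loo.

Our results have three limitations. The constant is shown to be exact only for dyadic histograms and inequalities in probability; in expectation, Theorem 3.2 yields half of it. For trigonometric polynomials we prove the upper bound and the optimality of the rate, but not the optimality of the constant. For all regular histograms we determine orders of magnitude only.

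## Appendix A: Proofs of Section 3

### A.1. Bounding remainder terms

*Proof of Lemma 3.1.* Write $D=D_m$. Constants may depend on $\eta$, $L$ and $(S_m)$, and on the order $q$ of the moment considered.

A unit vector $t\in S_m$ satisfies $\|t\|_\infty\le\sqrt D$ and $Pt^2\le\|t\|_\infty\|s\|\le L\sqrt D$. Since $D\le n$, Theorem B.1 gives
$$\mathbb E|\sqrt n\,\nu_n(t)|^q\lesssim D^{q/4}.\tag{9}$$
The variable $Z=\sqrt n\|\xi_m\|$ is the supremum of $\sqrt n\,\nu_n(t)$ over these $t$, and $\mathbb EZ^2=D-\|s_m\|^2$. Theorem B.2 gives $\mathbb E|Z-\mathbb EZ|^q\lesssim D^{q/4}$. Since $\mathbb EZ\le\sqrt D$, it follows that $\mathbb E|Z^2-D|^{16}\lesssim D^{12}$.

Next, $\xi_m(x)=\nu_n(K_m(x,\cdot))$ and $\|K_m(x,\cdot)\|=\sqrt D$. By (Net) and (9),
$$\mathbb E(\sqrt n\|\xi_m\|_\infty)^{16}\lesssim D^{13}.$$
For $S_l\subset S_m$ with $s_l\ne s_m$, put $t_l=(s_m-s_l)/\|s_m-s_l\|$. There are fewer than $D$ such indices. Therefore
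$$W_m=\max\Big\{|Z^2-D|,\ \sqrt n\|\xi_m\|_\infty,\ \eta^{-1}\max_ln\,\nu_n(t_l)^2\Big\}$$
satisfies $\mathbb EW_m^{16}\lesssim D^{13}$, and
$$\mathbb E(W_m-\eta D)_+\le(\eta D)^{-15}\,\mathbb EW_m^{16}\lesssim D^{-2}.$$
The dimensions are distinct integers, so
$$\rho=1+\sup_{m\ge0}\big(\Delta_m-(\delta+\eta)D_m\big)_++\max_{m\in\mathcal M_n}(W_m-\eta D_m)_+$$
has a bounded mean.

The first bound in (2) follows from $z_m^2\le k^2\Delta_m/n$ and $k^2/n\le w$. For the second, expand $\|\xi_m+\zeta_m\|^2$ and use
$$n|\langle\xi_m,\zeta_m\rangle|=n|(Q_n-P_n)\xi_m|\le2k\|\xi_m\|_\infty\le\frac{2k}{\sqrt n}W_m\le E_m.$$
Finally, (3) follows from $2xy\le\eta x^2+y^2/\eta$. ∎

### A.2. Technical results

The first lemma is the standard two-point argument of robust statistics (Donoho and Liu, 1988; Chen, Gao and Ren, 2018).

**Lemma A.1.** *Let $s,s'$ be densities at total variation distance at most $k/(2n)$, with $k\ge1$. For every estimator, the expected worst loss over $\mathcal Y_k$ is at least $\|s-s'\|^2/8$ under one of the two densities.*

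*Proof.* Maximally coupled samples $X,X'$ differ in at most $k$ places with probability at least $1/2$. On this event, $Y=X'$ is admissible under both densities, and the two losses add up to at least $\|s-s'\|^2/2$. ∎

**Lemma A.2.** *For regular histograms and $s\le2$, there is $\rho'=\rho'(X)\ge0$ with $\mathbb E\rho'\lesssim1$ such that*
$$2n|\nu_n(s_m-s)|\le(nb_m+D_m)/8+\rho'\quad\text{for all }m.$$

*Proof.* We have $\|s_m-s\|_\infty\le2$ and $P(s_m-s)^2\le2b_m$. By Theorem B.1, with probability at least $1-2e^{-x}$, the left-hand side is at most $4\sqrt{nb_mx}+4x/3\le nb_m/8+34x$. The positive part of its excess over $(nb_m+D_m)/8$ thus has mean at most $68e^{-D_m/272}$. Sum over $m$. ∎

### A.3. Proof of Theorem 3.3

Models are indexed here by their dimension. Up to a term that does not depend on $m$, $\mathrm{crit}(m)$ equals
$$\Gamma_m=nb_m-n\|\hat s_m-s_m\|^2+(1+a)D_m-2n(Q_n-P)(s_m-s).\tag{10}$$
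We use the function $\psi_1$ of Section 3.2.2 and the densities
$$f_D=1-1/D+\mathbf 1_{[0,1/D)}.$$
They are bounded by 2 and satisfy $nR_k^*(f_D)\le wD$.

#### A.3.1. Lower bound for all estimators

Le Cam's two-point bound, applied to $1$ and $1+\psi_1/(2\sqrt n)$, gives $\mathcal C_k(\tilde s)\gtrsim1/w$.

For $k\ge1$, take $D=\lceil\sqrt{2n/k}\rceil$ and $u=1/(D(D+1))$. Both the total variation distance and the squared $L^2$ distance between $f_D$ and $f_{D+1}$ equal $u(1-u)$. Moreover, $k/n\lesssim u\le k/(2n)$. Lemma A.1 gives
$$\mathcal C_k(\tilde s)\gtrsim\frac{k}{wD}\asymp\frac{\sqrt{k^3/n}}{w}.$$

#### A.3.2. Lower bound for Lpo

*The term $a$.* Take $s=1+h\psi_1$ with $4h^2=(1+a)/n$, so that $nR_k^*(s)\le2w$. If one bin is selected, the loss is $h^2$. Otherwise, (1) gives $\|\hat s_{\hat m}-1\|^2\ge4h^2$, and the loss is again at least $h^2$. Hence the ratio is $\gtrsim a/w$.

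*The second term.* By the previous bound, we may assume $k\ge K_0$ and $a^2n\le k^3/K_0$, for a large numerical constant $K_0$. Put
$$\beta=1/48,\qquad D=4\vee\lceil an/(\beta^2k^2)\rceil.$$
Then $D^2\le3n/(\beta k)$. Let $D'$ be the smallest number of the form $jD-1$, $j\ge1$, with $DD'\ge n/(\beta k)$. Consecutive numbers of this form have ratio at most 3, so $DD'\le3n/(\beta k)\le n$. With $u=1/(DD')$, we obtain
$$\beta k/3\le nu\le\beta k,\qquad aD'\le3\beta k,\qquad j/D'=1/D+u.\tag{11}$$

Let $s=f_D$ and $x_1=1/D+u/2$. With probability at least $1/2$, the interval $[1/2,1]$ contains at least $k$ observations and $\rho'\le k/4$. On this event, move $k$ observations from $[1/2,1]$ to $x_1$.

Put $g_m=(s_m-s)(x_1)$. Since $s$ takes its minimum value on $[1/D,1]$, we have $s_m-s\ge0$ there. Hence
$$n(Q_n-P_n)(s_m-s)\le kg_m.\tag{12}$$
If $g_m>0$, the cell containing $x_1$ meets $[0,1/D)$ and therefore contains $[1/D,x_1]$. Thus in all cases
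$$b_m\ge g_m^2u/2.\tag{13}$$

For $m=D'$, (11) shows that $g_m=1-1/D\ge3/4$ and $b_m\le u$. Also $s_m=s$ on $[1/2,1]$, so (12) is an equality. Using (10), Lemma A.2 and $a\ge1/2$,
$$\Gamma_{D'}\le\tfrac98nu+\tfrac{13}4aD'+\tfrac k4-\tfrac{3k}2\le-k.$$
For every $m$, the same lemma and (12) give
$$\Gamma_m\ge-n\|\hat s_m-s_m\|^2-k/4-2kg_m.$$
The selected model therefore satisfies $n\|\hat s_{\hat m}-s_{\hat m}\|^2\ge k/4$ or $g_{\hat m}\ge1/4$. By (11) and (13), its loss is $\gtrsim k/n$ in both cases. Consequently
$$\mathcal C_k(\hat s_{\hat m(p)})\gtrsim\frac k{wD}\gtrsim\frac1w\min\Big\{k,\frac{k^3}{an}\Big\}.$$

#### A.3.3. Upper bound for Lpo

Since $a\ge1/2$ and $c\le a/4$, we have $w\le3a$. Lemma 3.1 with $\eta=1/48$ gives
$$n\|\hat s_m-s_m\|^2\le(1+a/2)D_m+12a\rho.\tag{14}$$
Put $N_m=nb_m+aD_m$. By (10), (14) and Lemma A.2,
$$N_m/4-12a\rho-\rho'\le\Gamma_m+2n(Q_n-P_n)(s_m-s)\le4N_m+\rho'.$$
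Let $m$ attain $R_k^*(s)$, and put $t=s_{\hat m}-s_m$. From $\Gamma_{\hat m}\le\Gamma_m$,
$$N_{\hat m}/4\le4N_m+12a\rho+2\rho'+4k\|t\|_\infty.\tag{15}$$
The cells of the common refinement of the two partitions have length at least $1/(D_mD_{\hat m})$. Hence $\|t\|_\infty\le\sqrt{D_mD_{\hat m}}\,\|t\|$. Since $D_{\hat m}\le N_{\hat m}/a$ and $\sqrt n\|t\|\le\sqrt{N_{\hat m}}+\sqrt{N_m}$,
$$4k\|t\|_\infty\le8\chi\,(N_{\hat m}+N_m),\qquad \chi^2=\frac{k^2D_m}{an}.$$
If $\chi\le1/64$, the term in $N_{\hat m}$ is absorbed by the left-hand side of (15). Otherwise, use $4k\|t\|_\infty\le8k\lesssim k\chi^2$. In both cases, (14) yields
$$n\|s-\hat s_{\hat m}\|^2\lesssim N_m+\frac{k^3}{an}D_m+a\rho+\rho'.$$
This holds for all $Y\in\mathcal Y_k$. Take expectations, and use $N_m\le3(a/w)\,nR_k^*(s)$ and $1\le D_m\le nR_k^*(s)/w$.

#### A.3.4. Optimal order of $p$

Let $k=o(n)$. Then $c=o(a^\circ)$, so $a\asymp a^\circ$ is sufficient by the third assertion.

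Conversely, the second assertion forces $a\lesssim a^\circ$. If $a/a^\circ\to0$ along a subsequence, then $a^\circ\to\infty$ and $a^\circ\asymp\sqrt{k^3/n}=o(k)$ along it. In that case $\min\{k,k^3/(an)\}/a^\circ\to\infty$, which excludes optimality.

Finally, $a\asymp a^\circ$ is equivalent to $n-p\asymp n\wedge(n/k)^{3/2}$. ∎

## Appendix B: Key concentration inequalities

**Theorem B.1 (Bernstein's inequality).** *For every bounded measurable $t$ and every $x>0$,*
$$\mathbb P\Big[|\nu_n(t)|>\sqrt{\frac{2x\,Pt^2}n}+\frac{\|t\|_\infty x}{3n}\Big]\le2e^{-x}.$$

**Theorem B.2 (Talagrand's inequality; Bousquet, 2002; Klein and Rio, 2005).** *Let $\mathcal F$ be a class of functions, separable for the sup-norm, with $\|t-Pt\|_\infty\le b$ and $\mathrm{Var}\,t(X_1)\le\sigma^2$ for all $t\in\mathcal F$. Let $Z=\sup_{t\in\mathcal F}\sqrt n\,\nu_n(t)$. For every $x>0$,*
$$\mathbb P\Big[|Z-\mathbb EZ|>\sqrt{2x\big(\sigma^2+2b\,\mathbb EZ/\sqrt n\big)}+\frac{3bx}{\sqrt n}\Big]\le2e^{-x}.$$

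## References

Arlot, S. and Lerasle, M. (2016). Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* 17.

Birgé, L. (2014). Model selection for density estimation with $L_2$-loss. *Probab. Theory Related Fields* 158.

Birgé, L. and Massart, P. (1997). From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*. Springer.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334.

Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.

Bowman, A. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* 71.

Celisse, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.* 42, 1879–1910. Preprint version of March 2012: *Optimal cross-validation in density estimation*, arXiv:0811.0802.

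Celisse, A. and Robin, S. (2008). Nonparametric density estimation by exact leave-$p$-out cross-validation. *Comput. Statist. Data Anal.* 52.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Donoho, D. and Liu, R. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.

Huber, P. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

Lerasle, M. (2012). Optimal model selection in density estimation. *Ann. Inst. Henri Poincaré Probab. Stat.* 48.

Lerasle, M. and Oliveira, R. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.* 13.

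Raus, T. and Hämarik, U. (2007). On the quasioptimal regularization parameter choices for solving ill-posed problems. *J. Inverse Ill-Posed Probl.* 15.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* 9.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88.

Silverman, B. (1986). *Density Estimation for Statistics and Data Analysis*. Chapman and Hall.

Uppal, A., Singh, S. and Póczos, B. (2020). Robust density estimation under Besov IPM losses. *NeurIPS*. arXiv:2004.08597.

Zhang, P. and Ren, Z. (2023). Adaptive minimax density estimation on $\mathbb R^d$ for Huber's contamination model. *Inf. Inference* 12.
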